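# The Limit of Hardness Amplification for Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Shimizu showed that the planted clique conjecture is unchanged if algorithms must fail with probability at most $\exp(-n^\gamma)$ for some small $\gamma>0$. We study how far this exponent can be raised. Let $K\le n/2$ and $\log n\le m=o(K)$. We show that a polynomial-time algorithm that finds a planted $K$-clique with failure probability $2^{-4Km}$ solves *worst-case* Clique on $m$ vertices in time $\mathrm{poly}(n)$. Up to a constant factor in $m$, this is the only obstruction in each of three settings:

- $K=\Omega(\sqrt n)$.
- Cliques of size $K/(1+\alpha)$, for a constant $\alpha>0$, can be efficiently refuted on an inverse-polynomial fraction of random graphs.
- Planted cliques of some size $k$ with $\omega(\log n)\le k\le\sqrt{K/(25m)}$ can be efficiently found with probability $1/2$.

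In the second setting we obtain an efficient refutation algorithm whose failure probability is $1+o(1)$ times the probability that a $K$-clique exists. We also show that hardness of planted clique for some size $K=n^\beta$ is equivalent to worst-case hardness, for some such size, on graphs within $O(K\log n)$ bits of incompressible. With $K^{1+\zeta}$ bits, for any constant $\zeta>0$, the problem is NP-hard under randomized reductions.

## 1 Introduction

The *planted clique problem* [Jer92; Kuč95] concerns two distributions. The first, $\mathcal G(n,1/2)$, is uniform over graphs on $[n]$. The second, $\mathcal G(n,1/2,K)$, additionally turns a random set of $K$ vertices into a clique. This clique can be found in polynomial time when $K=\Omega(\sqrt n)$ [AKS98]; see [KM26] for recent running times. The planted clique conjecture asserts that this is impossible when $K=n^{1/2-\alpha}$.

A related task is refutation. A randomized algorithm $A$ *refutes $k$-cliques with probability $\mu$* if two conditions hold:

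- $\Pr_A[A(G)=1]\ge 2/3$ for every graph $G$ with a $k$-clique.
- $\Pr_A[A(G)=0]\ge2/3$ for at least a $\mu$ fraction of all graphs.

Hirahara and Shimizu [HS24] proved that both tasks admit strong hardness amplification. If either can be solved for some clique size $n^{1/2-\alpha}$, then it can be solved for another such size with failure probability $\exp(-n^\gamma)$, for some small $\gamma>0$. They deduced a worst-case form of the conjecture. Write $\mathrm{KC}(G)$ for the Kolmogorov complexity of $G$, and define the *deficiency* of a graph with a $K$-clique as

$$D-\mathrm{KC}(G),\qquad\text{where } D:=\binom n2-\binom K2+\log\binom nK .$$

The conjecture is then equivalent to the hardness of finding a clique in every graph of deficiency at most $n^\gamma$. They point out that this promise is essentially all that separates the problem from an NP-hard one.

Nagda and Raghavendra [NR25] have since sharpened the other end of the equivalence in [HS24], which concerns small advantages. Here we ask about the end just described. How small can the failure probability be made, and at what deficiency does NP-hardness begin?

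### 1.1 Our Results

Logarithms are in base 2. The parameters $k,K,m$ are integer functions of $n$ computable in time $\mathrm{poly}(n)$. We assume throughout that

$$K\le n/2\qquad\text{and}\qquad \log n\le m=o(K).$$

Algorithms are randomized, and their guarantees are required for all large $n$.

We say that *Clique is easy up to $m$ vertices* if a bounded-error algorithm, given $1^n$, an integer $s$ and any graph on at most $m(n)$ vertices, decides in time $\mathrm{poly}(n)$ whether the graph has an $s$-clique. For $m=O(\log n)$ this holds by exhaustive search.

We start with the lower bound.

**Theorem 1.1.** *Suppose that a polynomial-time algorithm does one of the following.*

1. *It finds a $K$-clique in $\mathcal G(n,1/2,K)$ with failure probability at most $2^{-4Km}$.*
2. *It decides whether $G\sim\mathcal G(n,1/2)$ has a $K$-clique with error probability at most $2^{-\binom K2-4Km}$.*
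3. *It finds a $K$-clique with probability greater than $1/2$ in every graph that has one and has deficiency at most $4Km$.*

*Then Clique is easy up to $m$ vertices. In particular, if $K=n^{\Omega(1)}$ and one of the items holds with $K^{1+\zeta}$ in place of $4Km$, for a constant $\zeta>0$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

Thus, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the exponent $\gamma$ for finding cliques of size $n^{1/2-\alpha}$ cannot exceed $1/2-\alpha$. The proof is short. Most of our work goes into showing that the bound is attained.

An *errorless algorithm for $K$-clique* outputs a $K$-clique, "none", or $\bot$. On every graph with a $K$-clique, it says "none" with probability at most $2^{-n^2}$. It *fails* if it outputs $\bot$ or an incorrect "none".

**Theorem 1.2.** *Let $\alpha,c>0$ be constants, and suppose that Clique is easy up to $16m$ vertices. Suppose also that either*

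- *$K\ge(1+\alpha)k$ and a polynomial-time algorithm refutes $k$-cliques with probability $n^{-c}$, or*
- *$K\ge c\sqrt n$.*

*Then there is a polynomial-time errorless algorithm for $K$-clique whose failure probability is at most $2^{-\binom K2-Km}$ on $\mathcal G(n,1/2)$ and at most $2^{-Km}$ on $\mathcal G(n,1/2,K)$.*

For $m=\lceil C\log n\rceil$ the assumption on Clique is automatic, and the two bounds are at most $2^{-\binom K2}n^{-CK}$ and $n^{-CK}$. A random graph contains a $K$-clique with probability at least $2^{-\binom K2}$. So if we treat "none" as a refutation, we miss only a

$$(1+o(1))\cdot\Pr_{G\sim \mathcal G(n,1/2)}[G\text{ has a }K\text{-clique}]$$

fraction of graphs. This is asymptotically optimal even for computationally unbounded algorithms. By comparison, [HS24, Theorem 1.5] reaches $\exp(-n^\gamma)$ and increases the clique size by a polynomial factor.

For $K$ above a large constant times $\sqrt n$, earlier work gives expected polynomial time [KV02; Coj06] and failure probability $\exp(-n^{\Omega(1)})$ in linear time [DGP14]. Those algorithms use the spectrum or the degrees of the whole graph. The first case of Theorem 1.2 starts from an arbitrary refutation algorithm and applies at every clique size $K=\omega(\log n)$.

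Under the hypotheses of Theorem 1.2, the two theorems show that the best failure exponent is, up to constants, $K$ times the size of the worst-case Clique instances solvable in time $\mathrm{poly}(n)$, as long as that size is $o(K)$. If Clique on $m$ vertices needs time $2^{\Omega(m)}$, as the randomized Exponential Time Hypothesis implies [IPZ01], then every exponent $CK\log n$ is achievable and $\omega(K\log n)$ is not. None of our theorems assumes that hypothesis. A recent preprint [Ring26], which we have not verified, announces a refutation of its counting version. Any subexponential algorithm for Clique would lower the failure probability through Theorem 1.2.

We can also start from a search algorithm, at the cost of squaring the clique size.

**Theorem 1.3.** *Let $k=\omega(\log n)$ and $K\ge25k^2m$, and suppose that Clique is easy up to $16m$ vertices. If a polynomial-time algorithm finds a $k$-clique in $\mathcal G(n,1/2,k)$ with probability $1/2$, then a polynomial-time algorithm finds a $K$-clique in $\mathcal G(n,1/2,K)$ with failure probability at most $2^{-Km}$.*

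### 1.2 From Incompressible Graphs to NP-Hardness

The planted clique conjecture is often assumed only for *some* polynomial clique size; see, e.g., [MRS21]. For this form we locate the boundary with NP-hardness.

**Corollary 1.4.** *Write $K=\lceil n^\beta\rceil$, where $\beta\in(0,1/2)$ is rational. The following are equivalent.*

1. *For some $\beta$, no polynomial-time algorithm finds a $K$-clique in $\mathcal G(n,1/2,K)$ with probability $1/2$.*
2. *For some $\beta$ and $C$, no polynomial-time algorithm does so with failure probability at most $2^{-CK\log n}$.*
3. *For some $\beta$ and $C$, no polynomial-time algorithm finds a $K$-clique, with probability greater than $1/2$, in every graph that has one and has deficiency at most $CK\log n$.*

*If $CK\log n$ is replaced by $K^{1+\zeta}$ for any fixed $\zeta\in(0,1)$, then Items 2 and 3 each become equivalent to $\mathsf{NP}\not\subseteq\mathsf{BPP}$.*

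We do not prove the analogous equivalence for the conjecture that search is hard at *every* size $n^{1/2-\alpha}$. That would follow from removing the quadratic loss in Theorem 1.3, which we leave open.

## 2 Proof Overview

### 2.1 Padding Reduction

Take a worst-case graph on $m$ vertices, join it completely to a clique of size nearly $K$, and surround the result with random edges. This fixes only $O(Km)$ more edges than a planted clique does. An algorithm with failure probability much smaller than $2^{-O(Km)}$ must therefore succeed on these inputs.

### 2.2 Covering Reduction

The shrinking reduction of [HS24] queries random induced subgraphs. When it reduces the clique size from $K$ to $k$, its failure probability is about $\exp(-(K/k)^2)$. This suffices for Theorem 1.3, but gives nothing when $K=(1+\alpha)k$.

For Theorem 1.2 we choose the queries adaptively. We construct a constant number of graphs that the given algorithm refutes and that agree with the input $G$ on large induced subgraphs. Only a set $W$ of $O(K^2)$ vertices is poorly covered, except with probability $2^{-K^2}$. Every $K$-clique of $G$ must then have $\Omega(K)$ vertices in $W$.

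The construction follows the induction behind Talagrand's "control by several points" [Tal95, Section 3.1]. We make it efficient by estimating conditional probabilities, as in the computational concentration results of Etesami, Mahloujifar, and Mahmoody [EMM20]. Their running time is polynomial in the reciprocal of the failure probability, so we prove the version we need directly.

### 2.3 Decoding

Inside $W$, the clique has size proportional to $\sqrt{|W|}$, so spectral methods become relevant. There are two difficulties. The set $W$ depends on $G$, and we must handle graphs that are less likely than a planted clique.

We design a decoder that gives up only after seeing evidence of an event of probability $2^{-\binom K2-\Omega(Km)}$. It combines four known tools:

- passing to common neighborhoods [AKS98];
- a container argument in the style of [KW82];
- enumeration of the top eigenspace [ABS15];
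- the Nemhauser–Trotter kernel for vertex cover [NT75].

Feige and Grinberg [FG20] also finish a clique algorithm with a vertex cover computation. In our case the kernel has $O(m)$ vertices, which is what matches Theorem 1.1.

### 2.4 Organization

Section 3 collects known facts. Section 4 proves the lower bound. Sections 5 and 6 give the covering reduction and the decoder. Section 7 proves Theorems 1.2 and 1.3, and Section 8 proves Corollary 1.4.

## 3 Preliminaries

Our assumptions imply $K=\omega(\log n)$. For $T\subseteq[n]$, let $N[T]$ be the set of vertices that are equal or adjacent to each vertex of $T$. A *non-adjacent pair* always consists of distinct vertices.

Let $B$ be the matrix with $B_{uv}=-1$ for non-adjacent pairs and $B_{uv}=1$ otherwise. Let $B_X$ be its principal submatrix on $X$. For fixed $X$ and $G\sim\mathcal G(n,1/2)$, the operator norm satisfies $\mathbb E\|B_X\|\le C_0\sqrt{|X|}$, where $C_0\ge1$ is an absolute constant [Ver18, Section 4.4].

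Under $\mathcal G(n,1/2,K)$, a graph with a $K$-clique has probability at least $2^{-D}$, with equality if the clique is unique. For clique sizes $\omega(\log n)$, the clique is unique with probability $1-o(1)$ [HS24, Lemma 3.1]. Planting amounts to conditioning on $\binom K2$ edges, so every nonnegative function $\phi$ satisfies

$$\mathbb E_{\mathcal G(n,1/2,K)}[\phi]\le2^{\binom K2}\,\mathbb E_{\mathcal G(n,1/2)}[\phi].\tag{1}$$

**Theorem 3.1** ([Tal95, Section 4.1]). *If $\xi$ is uniform on $\{\pm1\}^M$ and $\mathcal K\subseteq\mathbb R^M$ is convex, then, for Euclidean distance and every $s\ge 0$,*
$$\Pr[\xi\in\mathcal K]\cdot\Pr[\mathrm{dist}(\xi,\mathcal K)\ge s]\le e^{-s^2/16}.$$

**Theorem 3.2** ([GLSS15]; see [HS24, Theorem 4.1]). *Let $x$ be uniform on $\{0,1\}^M$. Let $f(x)=\mathbb E_I[S_I(x_I)]$, where each $S_I$ is $[0,1]$-valued and the random set $I\subseteq[M]$ contains each index with probability at most $\rho$. Then $\Pr[f\le\mathbb Ef-s]\le e^{-2s^2/\rho}$ for every $s\ge0$.*

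**Theorem 3.3** ([NT75]). *Given a graph on $Z$, consider maximizing $\sum_v z_v$ over $z\in[0,1]^Z$ subject to $z_u+z_v\le1$ for all non-adjacent pairs. An optimal solution with values in $\{0,\frac12,1\}$ can be computed in polynomial time. Let $Z_a=\{v:z_v=a\}$. Then $Z_1$ together with any maximum clique of $Z_{1/2}$ is a maximum clique of the graph.*

## 4 Lower Bound

*Proof of Theorem 1.1.* Let $(H,s)$ be an instance of Clique. After adding isolated vertices, we may assume that $H$ has exactly $m$ vertices and that $2\le s\le m$.

Fix a set $P=F\sqcup V(H)\subseteq[n]$ with $|F|=K-s$. Construct $G$ by making $F$ a clique, joining it completely to a copy of $H$, and choosing all pairs not inside $P$ at random. Let $\nu$ be the distribution of $G$.

The graph $G[P]$ has a $K$-clique if and only if $H$ has an $s$-clique. With probability $1-o(1)$, two further properties hold:

- No clique outside $P$ has more than $3\log n$ vertices.
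- No vertex outside $P$ has more than $3|F|/4$ neighbors in $F$.

The first is the usual first-moment bound. The second follows from the Chernoff bound and $|F|=\omega(\log n)$. When both hold, a clique not contained in $P$ has at most $3\log n+m+3K/4<K$ vertices. Thus, with probability $1-o(1)$, $G$ has a $K$-clique if and only if $H$ has an $s$-clique.

The distribution $\nu$ is uniform on $2^{\binom n2-\binom{|P|}2}$ graphs, and $\binom{|P|}2\le\binom K2+2Km$.

In Item 2, the density of $\nu$ with respect to $\mathcal G(n,1/2)$ is at most $2^{\binom K2+2Km}$. Hence the algorithm errs on $\nu$ with probability $o(1)$.

For Items 1 and 3, we accept if the algorithm outputs a $K$-clique. If $H$ has no $s$-clique, we accept with probability $o(1)$. Suppose that $H$ has one, so that every graph in the support of $\nu$ has a $K$-clique.

In Item 1, the density of $\nu$ with respect to $\mathcal G(n,1/2,K)$ is at most $\binom nK2^{2Km}\le2^{3Km}$. So we accept with probability $1-o(1)$.

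In Item 3, counting short programs shows that $\mathrm{KC}(G)\ge\binom n2-\binom{|P|}2-Km$ with probability $1-o(1)$. The deficiency is then at most $\log\binom nK+3Km\le4Km$. So we accept with probability at least $1/2-o(1)$, and repetition gives bounded error.

For the last assertion, assume without loss of generality that $\zeta<1$ is rational, and take $m=\lfloor K^\zeta/4\rfloor=n^{\Omega(1)}$. ∎

## 5 Covering Reduction

**Lemma 5.1.** *Fix an integer $q\ge2$. Let $S$ be a set containing at least a $\mu$ fraction of the graphs on $[n]$. There is an algorithm, with membership access to $S$ and running time $\mathrm{poly}(n,1/\mu)$, whose coins satisfy the following with probability at least $1-2^{-n^3}$.*

1. *On every graph $G$, it outputs $H_1,\dots,H_q\in S$ and $V_1,\dots,V_q,W\subseteq[n]$. These satisfy $H_j[V_j]=G[V_j]$, and every vertex outside $W$ belongs to $q-1$ of the sets $V_j$.*
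2. *$\mathbb E_{G\sim\mathcal G(n,1/2)}\big[(\tfrac q{q-1})^{|W|}\big]\le(2/\mu)^q$.*

*Proof.* Write a graph as $x=(x_1,\dots,x_n)$, where $x_i\in\{0,1\}^{i-1}$ lists the edges from $i$ to earlier vertices. For a prefix $u$, let $p(u)$ be the probability that a uniformly random completion lies in $S$. Put $\eta=\mu/(8n)$.

**Sampling.** Draw $M$ uniformly random graphs. Let $\hat p(u)$ be the fraction of them that lie in $S$ after their initial blocks are replaced by $u$. Let $R_i$ be the set of their $i$th blocks. For $u$ of length $i-1$, put $p^*(u)=\max_{r\in R_i}p(ur)$.

We require, for all prefixes, that

$$|\hat p(u)-p(u)|\le\eta\qquad\text{and}\qquad\Pr_\omega[p(u\omega)>p^*(u)]\le\eta.\tag{2}$$

Here $\omega$ is a uniformly random next block, and the second condition applies only to proper prefixes.

For one prefix, the first condition fails with probability at most $2e^{-2M\eta^2}$. The second fails only if no sample lands in the upper $\eta$-quantile of $p(u\omega)$, which has probability at most $(1-\eta)^M$. There are at most $2^{n^2}$ prefixes, so $M=O(n^3/\eta^2)$ suffices. Fix samples satisfying (2). The rest of the algorithm is deterministic.

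**A computable score.** For $u$ of length $i$, define

$$\psi(u)=\hat p(u)-3\eta(n-i).$$

The empty prefix has score at least $\mu/2$. A complete graph description has score $1$ if it lies in $S$ and $0$ otherwise.

For $u$ of length $i-1$, let $r(u)\in R_i$ maximize $\psi(ur)$, and let $\psi^*(u)$ be this maximum. By (2),

$$
\begin{aligned}
\mathbb E_\omega\min\{\psi(u\omega),\psi^*(u)\}
&\ge\mathbb E_\omega\min\{p(u\omega),p^*(u)\}-\eta-3\eta(n-i)\\
&\ge p(u)-2\eta-3\eta(n-i)\ \ge\ \psi(u).
\end{aligned}
$$

Hence $\psi(u)>0$ implies $\psi^*(u)>0$. In that case, let $g(u,\omega)$ be $\psi(u\omega)/\psi^*(u)$ truncated to $[0,1]$. The displayed inequality gives

$$\mathbb E_\omega\, g(u,\omega)\ge\psi(u)/\psi^*(u).\tag{3}$$

**The algorithm.** Maintain $q$ prefixes $u^1,\dots,u^q$ with positive scores, all initially empty. On reading block $x_i$ of $G$, compute $g_j=g(u^j,x_i)$ and $\sigma=\sum_j(1-g_j)$.

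- If $1+\sigma>q/(q-1)$, add $i$ to $W$ and extend every $u^j$ by $r(u^j)$.
- Otherwise, let $J$ consist of the $q-1$ indices with the largest $g_j$. For $j\in J$, extend $u^j$ by $x_i$ and add $i$ to $V_j$. Extend the remaining prefix $u^j$ by $r(u^j)$.

In the second case,

$$\prod_{j\in J}g_j\ge1-\sum_{j\in J}(1-g_j)\ge1-\frac{q-1}q\sigma\ge\frac1{1+\sigma}.\tag{4}$$

So for $j\in J$, the new score is at least $g_j\psi^*(u^j)>0$. All scores therefore stay positive, and the final prefixes are graphs $H_j\in S$. Since $H_j$ and $G$ have the same $i$th block for each $i\in V_j$, they agree on $V_j$. This proves Item 1.

**The size of $W$.** Consider the potential

$$\Phi=\Big(\frac q{q-1}\Big)^{|W|}\prod_{j}\frac1{\psi(u^j)}.$$

In either case, one step multiplies $\Phi$ by at most $(1+\sigma)\prod_j\psi(u^j)/\psi^*(u^j)$. In the second case this uses (4).

Condition on the earlier blocks, and write $\bar g_j=\mathbb E_{x_i}g_j$. By (3), the expected multiplier is at most

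$$\Big(1+\sum_j(1-\bar g_j)\Big)\prod_j\bar g_j\le1,$$

where we used $1+a\le e^a$ and $\bar g_j\le e^{-(1-\bar g_j)}$. Initially $\Phi\le(2/\mu)^q$. At the end all scores equal $1$, which proves Item 2. ∎

## 6 Decoding from a Small Set

**Proposition 6.1.** *Fix constants $\gamma\in(0,1/2]$ and $\Lambda\ge1$. There is a deterministic polynomial-time algorithm, with an oracle for Clique on at most $16m$ vertices, that takes a graph $G$ and a set $W$ with $|W|\le\Lambda K^2$. It outputs a $K$-clique, "none", or $\bot$, and has the following properties.*

1. *If it outputs "none", then no $K$-clique has at least $2\gamma K$ vertices in $W$.*
2. *For $G\sim\mathcal G(n,1/2)$, the probability that it outputs $\bot$ for some $W$ is at most $2^{1-\binom K2-2Km}$.*

We use the parameters

$$\epsilon=\frac1{100},\qquad\ell=\lceil2\gamma K\rceil,\qquad\tau=\frac{\epsilon\ell}8,\qquad\delta=\Big(\frac{\epsilon\gamma}{16C_0}\Big)^2.$$

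Let $t$ be a constant integer such that $(1-\epsilon)^t\Lambda\le\delta$ and $(1-\epsilon)^t\cdot2/\gamma<\gamma$. Probabilities in this section refer to $\mathcal G(n,1/2)$.

### 6.1 Dense Pairs

For $Y\subseteq[n]$, let $\Gamma(Y)$ be the set of vertices that are non-adjacent to at most $\epsilon|Y|$ vertices of $Y$. Let $a\le b$ be the sizes of $Y$ and $\Gamma(Y)$, in increasing order. Call $Y$ *exceptional* if

$$\big(a\ge K\text{ and }b\ge5K/4\big)\qquad\text{or}\qquad\big(a\ge\gamma K\text{ and }b\ge2K/\gamma\big).$$

**Lemma 6.2.** *An exceptional set exists with probability at most $2^{-0.6K^2}$.*

*Proof.* At most an $\epsilon$ fraction of $Y\times\Gamma(Y)$ consists of non-adjacent pairs. Passing to random subsets, an exceptional set yields two sets with the same property whose sizes $(a,b)$ are exactly

$$(K,\lceil5K/4\rceil)\qquad\text{or}\qquad(\lceil\gamma K\rceil,\lceil2K/\gamma\rceil).$$

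Fix two such sets. Between them there are at least $ab-\binom{a+1}2$ and at most $ab$ unordered pairs of distinct vertices. At most $\epsilon ab$ of these may be non-edges. The binary entropy of $\epsilon$ is below $0.1$, so the probability is at most

$$2^{-0.9ab+\binom{a+1}2}\le2^{-0.625K^2+K/2}.$$

The last step uses $ab\ge5K^2/4$ and $a\le K$. There are $n^{O(K)}=2^{o(K^2)}$ choices of the two sets. ∎

For $X\subseteq[n]$, define the polynomial-size family $\mathcal R(X)=\{X\cap N[T]:T\subseteq[n],\ |T|\le t\}$.

**Lemma 6.3.** *For every set $X$ and clique $Q$, some $X'\in\mathcal R(X)$ contains $X\cap Q$ and satisfies either $Q\subseteq\Gamma(X')$ or $|X'|\le(1-\epsilon)^t|X|$.*

*Proof.* Start with $X'=X$. While some $v\in Q$ lies outside $\Gamma(X')$, replace $X'$ by $X'\cap N[\{v\}]$, stopping after at most $t$ replacements. Each replacement keeps $X\cap Q$ and removes more than an $\epsilon$ fraction of $X'$. ∎

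### 6.2 Enumerating the Top Eigenspace

**Lemma 6.4.** *There is a polynomial-time procedure that, given $X$ with $\ell\le|X|\le\delta K^2$, either aborts or outputs a list of $\ell$-subsets of $X$. If it does not abort, then for every $\ell$-clique $Q_0\subseteq X$, some listed set $Y$ satisfies $|\Gamma(Y)\cap Q_0|\ge\ell/2$. The probability that it aborts for some $X$ is at most $2n^{-K^2}$.*

*Proof.* Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $B_X$ of absolute value greater than $\tau$, with orthonormal eigenvectors $e_i$. Set $R=256K^2\log n$, and abort if $\sum_i\lambda_i^2>R$.

Otherwise $r\le\rho:=R/\tau^2=O(\log n)$. Put $\Delta=\tau\sqrt{\ell/\rho}$. For each $a\in\mathbb Z^r$ with $\|a\|_1\le\rho$, form $w=\Delta\sum_ia_ie_i$, and list the set of positions of its $\ell$ largest coordinates. There are at most $2^r\binom{r+\lfloor\rho\rfloor}r\le2^{3\rho}=n^{O(1)}$ such vectors.

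**Correctness.** Let $x$ be the indicator vector of $Q_0$, and let $c_i=\lambda_i\langle e_i,x\rangle$. Then

$$\Big\|B_Xx-\sum_ic_ie_i\Big\|\le\tau\sqrt\ell\qquad\text{and}\qquad\sum_i|c_i|\le\sqrt{R\ell}=\rho\Delta,$$

the latter by Cauchy–Schwarz. Round each $c_i/\Delta$ toward zero to obtain $a_i$. This vector $a$ is enumerated, and

$$\|w-B_Xx\|\le\Delta\sqrt r+\tau\sqrt\ell\le2\tau\sqrt\ell.$$

We use only the weaker bound $4\tau\sqrt\ell$. If $y$ is the indicator vector of the listed set $Y$, then

$$y^\top B_Xx\ge y^\top w-4\tau\ell\ge x^\top w-4\tau\ell\ge x^\top B_Xx-8\tau\ell=(1-\epsilon)\ell^2.$$

So $Y\times Q_0$ contains at most $\epsilon\ell^2/2$ non-adjacent pairs. Each vertex of $Q_0\setminus\Gamma(Y)$ contributes more than $\epsilon\ell$ of them, so there are at most $\ell/2$ such vertices.

**Probability of aborting.** Fix $X$. Let $\mathcal K$ be the convex set of symmetric matrices with unit diagonal and operator norm at most $\tau/2$. By the choice of $\delta$, we have $\mathbb E\|B_X\|\le\tau/4$. Hence $\Pr[B_X\in\mathcal K]\ge1/2$.

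If the procedure aborts, then every $B'\in\mathcal K$ satisfies

$$\|B_X-B'\|_F^2\ge\sum_i\big(e_i^\top(B_X-B')e_i\big)^2\ge\sum_i\frac{\lambda_i^2}4>\frac R4 .$$

In terms of the entries above the diagonal, the squared distance to $\mathcal K$ is thus at least $R/8$. By Theorem 3.1, this has probability at most $2e^{-R/128}\le2n^{-2.8K^2}$. There are at most $n^{K^2}$ choices of $X$.

Both estimates leave room to replace $B_X$ by a matrix within Frobenius distance $1$. Hence a spectral decomposition of inverse-polynomial precision suffices. ∎

### 6.3 The Worst-Case Kernel

**Lemma 6.5.** *There is a polynomial-time procedure, with an oracle for Clique on at most $16m$ vertices, that takes a set $Z$ with $|Z|\le5K/4$. It finds a $K$-clique in $Z$, correctly reports that there is none, or aborts. The probability that it aborts for some $Z$ is at most $2^{-\binom K2-2Km}$.*

*Proof.* Apply Theorem 3.3 to $G[Z]$, and let $h=|Z_{1/2}|$.

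- If $|Z_1|+h/2<K$, there is no $K$-clique in $Z$.
- Otherwise, if $h\le16m$, use the oracle and self-reduction to find a maximum clique of $G[Z_{1/2}]$. This gives a maximum clique of $G[Z]$.
- Otherwise, abort.

Suppose that the procedure aborts. Then $5K/4\ge|Z_1|+h\ge K+h/2$, so $16m<h\le K/2$. By feasibility of the solution, $Z_1$ is a clique completely joined to $Z_{1/2}$. Thus $G$ contains a clique of size $a=K-\lfloor h/2\rfloor$ completely joined to $h$ other vertices.

The number of edges this requires is

$$\binom a2+ah\ge\binom K2-\frac{Kh}2+\Big(K-\frac h2\Big)h\ge\binom K2+\frac{Kh}4.$$

Since $a+h\le2K$ and $m\ge\log n$, the probability that such a configuration exists is at most

$$n^{2K}\,2^{-\binom K2}\sum_{h>16m}2^{-Kh/4}\le2^{-\binom K2-2Km}.\qquad∎$$

### 6.4 The Decoder

*Proof of Proposition 6.1.* Whenever the algorithm computes a set $\Gamma(Y)$, it checks whether $Y$ is exceptional, and outputs $\bot$ if so. It also outputs $\bot$ if a subroutine aborts. It proceeds as follows.

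1. For each $X\in\mathcal R(W)$, compute $\Gamma(X)$. Keep $X$ if $\ell\le|X|\le\delta K^2$.
2. Apply Lemma 6.4 to each kept set. For each listed $Y$, form $X_1=\Gamma(Y)$.
3. For each $X_1$ and each $X_1'\in\mathcal R(X_1)$, form $X_2=\Gamma(X_1')$.
4. For each $X_2$ and each $X_2'\in\mathcal R(X_2)$, form $Z=\Gamma(X_2')$.
5. Apply Lemma 6.5 to each $Z$ of size at most $5K/4$. Output a $K$-clique if one is found, and "none" otherwise.

All the lists have polynomial size. Item 2 follows by adding the bounds in Lemmas 6.2, 6.4 and 6.5 and using $m=o(K)$.

For Item 1, let $Q$ be a $K$-clique with $|Q\cap W|\ge2\gamma K$, and suppose that the output is not $\bot$. We follow $Q$ through the steps.

*Step 1.* By Lemma 6.3, some $X\in\mathcal R(W)$ contains $Q\cap W$ and satisfies $|X|\le\delta K^2$ or $Q\subseteq\Gamma(X)$. If $|X|>\delta K^2$, then $|X|\ge5K/4$ and $|\Gamma(X)|\ge K$, so $X$ would be exceptional. Hence $X$ is kept.

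*Step 2.* Apply Lemma 6.4 to an $\ell$-subset of $Q\cap X$. Some $X_1=\Gamma(Y)$ satisfies $|X_1\cap Q|\ge\gamma K$. Since $|Y|\ge\gamma K$ and $Y$ is not exceptional, $|X_1|<2K/\gamma$.

*Step 3.* The set $X_1'$ given by Lemma 6.3 has size at least $\gamma K>(1-\epsilon)^t|X_1|$. Therefore $Q\subseteq X_2=\Gamma(X_1')$. Since $X_1'$ is not exceptional, $|X_2|<2K/\gamma$.

*Step 4.* The set $X_2'$ given by Lemma 6.3 contains $Q$, so its size is at least $K>(1-\epsilon)^t|X_2|$. Therefore $Q\subseteq Z=\Gamma(X_2')$. Both $X_2'$ and $Z$ have size at least $K$, and $X_2'$ is not exceptional, so $|Z|<5K/4$.

Step 5 therefore finds a $K$-clique. ∎

## 7 Hardness Amplification

In this section we answer the decoder's oracle queries with the assumed Clique algorithm. By repetition, all answers are correct except with probability $2^{-n^3}$.

### 7.1 Refutation

*Proof of Theorem 1.2.* If $K\ge c\sqrt n$, apply Proposition 6.1 with $W=[n]$, $\gamma=1/2$ and $\Lambda=\max\{1,c^{-2}\}$. The bound on $\mathcal G(n,1/2)$ follows directly.

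Otherwise, let $A$ be the refutation algorithm, and assume without loss of generality that $\alpha\le1$. Draw $O(n^3)$ random tapes for $A$. Let $S$ be the set of graphs on which a majority of these tapes gives output $0$. By the Chernoff bound and a union bound over all graphs, with probability at least $1-2^{-n^3}$ the set $S$ has density at least $n^{-c}$ and contains no graph with a $k$-clique. Assume that this holds.

Run Lemma 5.1 with $q=\lceil2/\alpha\rceil+1$, and assume that its coins are good. Output $\bot$ if $|W|>qK^2$. By Markov's inequality, this has probability at most

$$(2n^c)^q(1-1/q)^{qK^2}\le2^{-K^2}.$$

Otherwise, run Proposition 6.1 with $\Lambda=q$ and $\gamma=\alpha/8$.

Let $Q$ be any $K$-clique of $G$. Each $Q\cap V_j$ is a clique of $H_j\in S$, so

$$(q-1)\,|Q\setminus W|\le\sum_j|Q\cap V_j|\le qk.$$

Hence $|Q\setminus W|\le(1+\alpha/2)k\le(1-\alpha/4)K$, which gives $|Q\cap W|\ge2\gamma K$. The decoder therefore does not say "none". Thus, on every input, an incorrect "none" has probability at most $3\cdot2^{-n^3}$.

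The total failure probability on $\mathcal G(n,1/2)$ is at most

$$3\cdot2^{-n^3}+2^{-K^2}+2^{1-\binom K2-2Km}\le2^{-\binom K2-Km}.$$

In both cases, the bound on $\mathcal G(n,1/2,K)$ follows from (1). ∎

### 7.2 Search

*Proof of Theorem 1.3.* We combine the shrinking and embedding reductions of [HS24] with the decoder. Let $A$ be the given algorithm, and put $p=k/K$. Repeat the following trial $n^4$ times, and output any $K$-clique found.

1. Include each vertex in a set $I$ independently with probability $p$.
2. Resample all pairs of $G$ not inside $I$, permute the vertices at random, and run $A$. Let $T$ be its output in the original labels.
3. If $|T|=k$ and $|N[T]|\le K^2$ in $G$, run Proposition 6.1 with $W=N[T]$, $\gamma=1/2$ and $\Lambda=1$.

Fix the planted set $Q$, and define

$$f(G)=\Pr\big[T=I\cap Q\ \big|\ |I\cap Q|=k\big].$$

Under this conditioning, and averaged over $G$, the input to $A$ has distribution $\mathcal G(n,1/2,k)$. Its $k$-clique is unique with probability $1-o(1)$, so $\mathbb Ef\ge2/5$.

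Under the same conditioning, each pair not inside $Q$ lies inside $I$ with probability exactly $p^2$. For fixed $I$, the chance that $T=I\cap Q$ depends only on the edges of $G$ inside $I$. Theorem 3.2 therefore gives

$$\Pr_G[f(G)\le1/5]\le\exp\Big(-\frac{2K^2}{25k^2}\Big)\le e^{-2Km}.$$

The mode of $\mathrm{Bin}(K,p)$ is $k$, so $|I\cap Q|=k$ with probability at least $1/(K+1)$. If $f(G)>1/5$, then except with probability $2^{-n^2}$, some trial produces a $k$-set $T\subseteq Q$. For that trial, $Q\subseteq N[T]$.

Under $\mathcal G(n,1/2)$, the probability that some $k$-set $T$ has $|N[T]|>K^2$ is at most

$$n^{k+K^2}\,2^{-k(K^2-k)}\le2^{-K^2},$$

because $k=\omega(\log n)$. By (1), this event has planted probability at most $2^{-K^2/2}$. Also by (1), the planted probability that the decoder outputs $\bot$ for some $W$ is at most $2^{1-2Km}$.

Outside these events, and provided the oracle answers are correct, the algorithm finds a $K$-clique. The failure probabilities sum to at most $2^{-Km}$. ∎

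## 8 Putting It All Together

*Proof of Corollary 1.4.* We show that the negations of the three items are equivalent.

**¬1 ⇒ ¬2.** Given $\beta$ and an integer $C\ge1$, apply Theorem 1.3 with $k=\lceil n^{\beta/3}\rceil$ and $m=\lceil C\log n\rceil$. Clique is easy up to $16m$ vertices by exhaustive search.

**¬2 ⇒ ¬3.** We follow the argument of [HS24, Theorem 8.1]. Take an algorithm with failure probability at most $2^{-d}$, where $d=(C+1)K\log n$. Let $E$ be the set of graphs with a $K$-clique on which it succeeds with probability at most $1/2$.

The planted probability of $E$ is at most $2^{1-d}$, and each member has probability at least $2^{-D}$. Hence $|E|\le2^{D+1-d}$. The set $E$ is computable from $n$, so each member has Kolmogorov complexity at most $D-d+O(\log n)$. Every member therefore has deficiency greater than $CK\log n$.

**¬3 ⇒ ¬1.** A graph with a unique $K$-clique has planted probability exactly $2^{-D}$. Fewer than $2^{D+1-K\log n}$ graphs have deficiency greater than $K\log n$. So a planted graph has deficiency at most $K\log n$ with probability $1-o(1)$. Running the algorithm for $C=1$ twice finds a clique with probability at least $3/4-o(1)$.

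Finally, replace $CK\log n$ by $K^{1+\zeta}$. By Theorem 1.1, the negation of either Item 2 or Item 3 implies $\mathsf{NP}\subseteq\mathsf{BPP}$. Conversely, if $\mathsf{NP}\subseteq\mathsf{BPP}$, then a $K$-clique can be found in every graph that has one, in polynomial time and with failure probability $2^{-n^2}$. This negates both items. ∎
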